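\documentclass[preprint,12pt]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Opt}{\mathcal I}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\step}[1]{\par\medskip\noindent\emph{#1}}
\setlist{leftmargin=*}

\begin{document}

\begin{frontmatter}
\title{Marginal inflation of fuzzy vectors with prescribed moments:\\
Level-dependent shapes, non-interactive carriers and sharp bounds}
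\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}\small
A fuzzy vector carries a mean and a covariance if one of its random-set selections has these moments. Schneider and Schneider showed that affine consistency forces Mahalanobis cuts. The marginals of such a carrier of rank \(p\) overstate every variance by a factor of at least \(p\). We ask how far this inflation can be lowered when arbitrary nested compact convex cuts are allowed.
For \(1<\kappa\le p\), the inflation of all linear combinations can be lowered to \(\kappa\), and the least squared Mahalanobis radius of the support needed for this is \(\kappa^p/(\kappa-1)^{p-1}\), up to a factor \(e\).
We then control only the \(d\) coordinates, let the support extend \(R\) standard deviations along each, and determine the optimal inflation for the worst covariance as \(d\to\infty\). If \(R^2\sim c\log d\) with \(2<c\le e\), it is asymptotic to \(\kappa\log d\), where \(\kappa\in[1,2)\) solves \(\kappa e^{2/\kappa-1}=c\). If \(R^2\ge e\log d\) and \(\log R=o(d)\), it is asymptotic to \(\log(d/\log R)\). Thus a support about \(17\%\) wider than in the crisp case halves the worst-case inflation, whereas bounded inflation requires a support exponential in \(d\). Both asymptotic values are attained by non-interactive fuzzy vectors.
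\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec:intro}
A multivariate model of uncertainty is usually read through its marginals. One inspects a coordinate, a total or a portfolio, and compares its spread with the variance from which the model was built. A fuzzy representation of a mean and a covariance should therefore be compatible with these moments, and its marginals should not be much wider than the variances warrant. We ask to what extent both requirements can be met.

Schneider and Schneider \cite{SS} formalize the first requirement. A fuzzy vector \emph{carries} a moment pair if it has a selection with these moments. They prove that every affine-consistent construction has Mahalanobis ellipsoids as cuts, and that at rank \(p\) it carries the moments exactly when its radial profile satisfies \(\int_0^1\rho^2\ge p\). A single coordinate needs only \(\int_0^1\rho^2\ge1\), but projections retain the profile. Each marginal is thus too wide by a factor of at least \(\sqrt p\) in quadratic mean, which underlies their obstruction to rank-reducing maps. We call the square of this factor the \emph{inflation} of the marginal.

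Part of the inflation is due to symmetry and part to carrying itself. To separate the two, we drop affine consistency and let the shape of the cuts change with the level. Different parts of the covariance can then be carried at different levels. Low levels have little probability, so their cuts must be large, and the relevant resource is the size of the support.

Theorem~\ref{thm:all} treats all linear combinations at once. For \(1<\kappa\le p\), ellipsoidal cuts of varying shape give inflation exactly \(\kappa\) in every direction, with a support of squared Mahalanobis radius \(\kappa^p/(\kappa-1)^{p-1}\). No carrier improves this squared radius by more than a factor \(e\). In particular, no carrier of rank at least two has inflation one in every direction.

The problem for the coordinates alone has a richer answer. Let \(\Opt(d,R)\) be the least inflation of the \(d\) coordinates that can be guaranteed for every covariance by a carrier extending at most \(R\) standard deviations along each coordinate. Theorem~\ref{thm:coord} shows that, as \(d\to\infty\),
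\[
 \Opt(d,R)\sim
 \begin{cases}
  \kappa(c)\log d, & R^2\sim c\log d,\quad 2<c\le e,\\
  \log(d/\log R), & R^2\ge e\log d,\quad \log R=o(d),
 \end{cases}
\]
where \(\kappa(c)\in[1,2)\) solves \(\kappa e^{2/\kappa-1}=c\). Carriers of fixed shape need inflation \((2-o(1))\log d\) in the worst case, whatever their support. With varying shapes the leading constant falls from \(2\) to \(1\) as \(c\) increases from \(2\) to \(e\). It then stays at \(1\) as long as \(\log R=d^{o(1)}\).

The main construction behind this transition is Theorem~\ref{thm:pair}. For fixed \(M\) and large \(d\), every correlation matrix can be realized, up to a small relative error, in each of \(M\) boxes such that in every coordinate the \emph{sum} of any two squared half-widths is at most \((2+\eps)\log d\). Asymptotically this is the budget that a single cube needs in the worst case.

\paragraph{Our contributions}
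We give a carrier with nearly normalized marginals in all directions and a lower bound matching its squared radius within a factor \(e\). We determine the worst-case coordinate inflation, with its leading constant, in the two ranges above. We also show that every moment pair has a non-interactive carrier with exactly normalized coordinates when the size of the support is unrestricted.

\paragraph{Related work}
The closest work is \cite{SS}, from which we take the notions of carrying and normalization. Its minimality theorem for fuzzy carriers concerns cuts of one fixed shape. Level-dependent shapes are mentioned there as admissible but are not analyzed. For symmetric marginals, inflation is the possibilistic variance of Full\'er and Majlender \cite{FM}, with constant weight, divided by the prescribed variance. This reading of normalization is also given in \cite{SS}. Probability--possibility transformations \cite{DFMP} ask for domination of all compatible laws, whereas carrying needs only one.

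Crisp cubes that carry a covariance have been studied in another language. Realizing a Gram matrix by uniformly bounded functions is dual to the semidefinite relaxation of quadratic maximization over a cube. The worst-case order \(\sqrt{\log d}\) of the bound is known, see Nemirovski, Roos and Terlaky \cite{NRT}, Megretski \cite{Meg}, and the related work \cite{KS,AMMN}. Recent results give bounds of this order for realizations with few atoms \cite{Gram}, and dimension-free bounds under a Bessel condition \cite{LTY}. These results concern sup norms. Here the sup norm and the \(L^2\) norm of a monotone envelope are constrained together. The crisp threshold \(R^2\sim2\log d\) appears as an endpoint of our curve, and no novelty is claimed for it.

Several of our techniques have antecedents. The determinant argument in Theorem~\ref{thm:all} is a continuous form of the elliptical potential argument of online regression, see \cite{APS}. Confining a Gaussian vector to a polytope at a small loss is a theme of Lovett and Meka \cite{LM} and Rothvoss \cite{Rot}, and Lemma~\ref{lem:soft} is a penalized variant of the projection used in \cite{Rot}. Exponential weights are combined with the leading eigenvectors of a weighted matrix by Levy, Ramadas and Rothvoss \cite{LRR}.

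\paragraph{Paper organization}
Section~\ref{sec:prelim} fixes the definitions and the probabilistic tools. Section~\ref{sec:all} treats all linear combinations and discusses the assumptions. Section~\ref{sec:boxes} constructs boxes and non-interactive carriers, Section~\ref{sec:coord} determines the optimal coordinate inflation, and Section~\ref{sec:conclusion} lists what remains open.

\section{Preliminaries and basic notions}\label{sec:prelim}

\subsection{Fuzzy vectors and carrying}
A \emph{fuzzy vector} \(\xi\) in \(\R^d\) is given by nonempty compact convex cuts \(C_\alpha\), \(0\le\alpha\le1\). They decrease in \(\alpha\), satisfy \(C_\alpha=\bigcap_{0<\gamma<\alpha}C_\gamma\) for \(\alpha>0\), and the \emph{support} \(C_0\) is the closure of the union of the others. It is \emph{crisp} if all cuts coincide. It is \emph{non-interactive} if all cuts are coordinate boxes, so that its membership function is the minimum of the marginal ones.

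\begin{definition}[Carrying \cite{SS}]
The fuzzy vector \(\xi\) \emph{carries} \((\mu,\Sigma)\) if there are a uniform variable \(U\) on \((0,1)\) and a random vector \(X\) with \(X\in C_U\) almost surely, \(\E X=\mu\) and \(\Cov X=\Sigma\).
\end{definition}

Throughout, \(\Sigma\) has rank \(p\ge1\), and we write \(\Sigma=VV^\top\) with \(V\in\R^{d\times p}\) having rows \(v_i^\top\). The point \(\mu+Vz\) has \emph{Mahalanobis radius} \(\|z\|\). Put
\[
 K_\alpha:=\{z\in\R^p:\mu+Vz\in C_\alpha\}.
\]
These sets are compact and nested, and some may be empty. A random vector with moments \((\mu,\Sigma)\) lies in \(\mu+\operatorname{Im}V\) almost surely. Every carrier therefore provides a random vector \(Z\) with
\begin{equation}\label{eq:Z}
 Z\in K_U\ \text{almost surely},\qquad \E ZZ^\top=I_p.
\end{equation}

\subsection{Inflation and reach}
\begin{definition}[Marginal profile]
For \(a\in\R^d\) with \(a^\top\Sigma a>0\), the \emph{marginal profile} of \(\xi\) in direction \(a\) is
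\[
 \rho_a(\alpha):=\max_{x\in C_\alpha}\frac{|a^\top(x-\mu)|}{\sqrt{a^\top\Sigma a}}.
\]
We call \(\int_0^1\rho_a^2\) the \emph{inflation} and \(\rho_a(0)\) the \emph{reach} in this direction. The marginal is \emph{normalized} if its inflation is one. For the \(i\)th coordinate we write \(\rho_i\).
\end{definition}

Directions and coordinates of zero variance are excluded whenever we speak of inflation or reach. The inflation of a carrier is at least one in every direction. Each unit vector \(u\in\R^p\) equals \(V^\top a\) for some \(a\), and then
\begin{equation}\label{eq:marg}
 |u^\top z|\le\rho_a(\alpha)\qquad\text{for all }z\in K_\alpha.
\end{equation}

\subsection{Probabilistic tools}
Logarithms are natural, matrix norms are operator norms, and \(g\) denotes a standard Gaussian vector. We call a real random variable \(\eta\) \emph{subgaussian} if \(\Prob(|\eta|\ge t)\le2e^{-t^2/2}\) for all \(t\ge0\). Then \(\E\eta^4\le16\), and \(\E e^{\theta\eta^2}\le C_\theta\) for \(0<\theta<1/2\). We use the following standard facts \cite{BLM,Ver,Tro}.
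\begin{enumerate}[label=(T\arabic*)]
\item\label{T:conc} If \(f\) is \(1\)-Lipschitz, then \(f(g)\) has variance at most one and \(\Prob(f(g)-\E f(g)\ge t)\le e^{-t^2/2}\). In \(\R^n\), \(\Prob(\|g\|^2\le(1-\eps)n)\le e^{-\eps^2n/4}\).
\item\label{T:sing} If \(n/d\to0\), all singular values of a \(d\times n\) standard Gaussian matrix lie in \([\sqrt d/2,2\sqrt d]\) with probability tending to one.
\item\label{T:sud} If \(s\) unit vectors \(u_l\) have pairwise inner products at most \(\eps<1\), then \(\E\max_lg^\top u_l\ge(1-o(1))\sqrt{2(1-\eps)\log s}\) as \(s\to\infty\). This follows from the Sudakov--Fernique inequality.
\item\label{T:bern} Let \(A_l\) be finitely many independent positive semidefinite random matrices of order at most \(d\), with \(\|A_l\|\le\gamma\) and \(\|\sum_l\E A_l\|\le x\). By the matrix Bernstein inequality, with probability at least \(1-2/d\),
\[
 \Bigl\|\sum_l(A_l-\E A_l)\Bigr\|\le2\sqrt{\gamma x\log d}+2\gamma\log d.
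\]
\item\label{T:cov} Let \(Y_1,\ldots,Y_N\) be independent copies of a random vector \(Y\) in dimension at most \(d\), with \(u^\top Y\) subgaussian for every unit \(u\). If \(N/d\to\infty\), then \(\|N^{-1}\sum_lY_lY_l^\top-\E YY^\top\|\to0\) in probability, uniformly in the law of \(Y\).
\end{enumerate}
For \(0<\delta\le1\), the unit sphere of \(\R^n\) has a \(\delta\)-net of at most \((3/\delta)^n\) points.

\section{Inflation of all linear combinations}\label{sec:all}

\subsection{The radius needed for a given inflation}
Our first main result shows that the factor \(p\) can be replaced by any constant above one, and determines the price.

\begin{theorem}[Inflation and support radius]\label{thm:all}
Let \(p\ge2\), \(1<\kappa\le p\) and \(\Lambda:=\kappa^p/(\kappa-1)^{p-1}\).
\begin{enumerate}[label=(\roman*)]
\item There is a carrier of \((\mu,\Sigma)\) with inflation exactly \(\kappa\) in every direction. Its cuts are possibly degenerate ellipsoids centered at \(\mu\), and its support lies in the Mahalanobis ellipsoid of radius \(\sqrt\Lambda\).
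\item If a carrier has inflation at most \(\kappa\) in every direction, its support contains a point \(\mu+Vz\) with \(\|z\|^2\ge\Lambda/e\).
\item No carrier is normalized in every direction.
\end{enumerate}
\end{theorem}

\begin{proof}
We give the example first.

\step{Step 1: One new axis at each scale.}
Put \(q:=1-1/\kappa\) and \(r_j^2:=\kappa/q^{j-1}\) for \(1\le j\le p\). Let \(D(\alpha)\) be diagonal with entries \(r_j\ind\{\alpha\le q^{j-1}\}\), and let \(C_\alpha\) be the image of the unit ball under \(z\mapsto\mu+VD(\alpha)z\). These sets are the cuts of a fuzzy vector.

On the event \(q^j<U\le q^{j-1}\), let \(Z\) be \(\pm r_j\) times the \(j\)th basis vector, with an independent fair sign. Let \(Z=0\) if \(U\le q^p\). The \(j\)th event has probability \(q^{j-1}/\kappa=r_j^{-2}\), so \(\mu+VZ\) is a selection with moments \((\mu,\Sigma)\). Since \(\int_0^1D(\alpha)^2\dd\alpha=\kappa I_p\) and \(\rho_a(\alpha)=\|D(\alpha)V^\top a\|/\|V^\top a\|\), every inflation equals \(\kappa\). Finally \(r_p^2=\Lambda\), which proves (i).

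\step{Step 2: A matrix inequality at each level.}
Take a carrier as in (ii) and \(Z\) as in \eqref{eq:Z}. Let \(r:=\max_{z\in K_0}\|z\|\), so that \(r^2\ge p>\kappa-1\). Define
\[
 B(\alpha):=(\kappa-1)I_p+\E\bigl[ZZ^\top\ind\{U\le\alpha\}\bigr].
\]
A point \(z\in K_\alpha\) belongs to all lower cuts. Applying \eqref{eq:marg} to \(z\) below level \(\alpha\) and to \(Z\) above it gives, for every unit \(u\),
\[
 \kappa\ge\alpha(u^\top z)^2+\E\bigl[(u^\top Z)^2\ind\{U>\alpha\}\bigr].
\]
By \eqref{eq:Z}, this says \(\alpha zz^\top\preceq B(\alpha)\). Since also \(B(\alpha)\succeq(\kappa-1)I_p\),
\begin{equation}\label{eq:level}
 z^\top B(\alpha)^{-1}z\le\min\Bigl\{\frac1\alpha,\frac{r^2}{\kappa-1}\Bigr\},
 \qquad z\in K_\alpha.
\end{equation}

\step{Step 3: Growth of the determinant.}
The map \(B\) is Lipschitz, and for almost every \(\alpha\) the derivative of \(\log\det B(\alpha)\) equals \(\E[Z^\top B(\alpha)^{-1}Z\mid U=\alpha]\). We have \(B(0)=(\kappa-1)I_p\) and \(B(1)=\kappa I_p\). Integrating \eqref{eq:level} yields
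\[
 p\log\frac{\kappa}{\kappa-1}\le1+\log\frac{r^2}{\kappa-1},
\]
which is \(r^2\ge\Lambda/e\). A carrier normalized in every direction would satisfy this for all \(\kappa\in(1,p]\). As \(\Lambda\to\infty\) for \(\kappa\downarrow1\), its support would be unbounded. This proves (iii).
\end{proof}

The carrier in (i) is nearly normalized under every affine map, including rank-reducing ones. If \(AV\) has rank \(k\), the Mahalanobis radius of \(AVz\) relative to \(A\Sigma A^\top\) is \(\|Pz\|\), where \(P\) projects onto the row space of \(AV\). The squared radius of the image cut is at most \(\tr(PD(\alpha)^2)\), whose integral is \(\kappa k\). Every carrier of rank \(k\) needs at least \(k\).

\begin{example}[A bivariate carrier]
Take the example of \cite{SS}, with mean zero, unit variances and correlation \(3/5\), and choose \(\kappa=5/4\). Put \(x_1=(1,1)^\top\) and \(x_2=\frac{\sqrt5}{2}(1,-1)^\top\). For \(\alpha>1/5\) the cut is the segment \([-x_1,x_1]\), and for \(\alpha\le1/5\) it is the ellipse with semiaxes \(x_1\) and \(x_2\). The selection takes the values \(\pm x_1\), \(\pm x_2\) and \(0\) with total probabilities \(4/5\), \(4/25\) and \(1/25\). Its variances are \(4/5+1/5\) and its covariance is \(4/5-1/5\).

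This carrier has inflation \(5/4\) and Mahalanobis radius \(5/2\). The normalized triangular carrier of \cite{SS} has almost the same radius, \(\sqrt6\), and inflation \(2\). In high rank the gain is expensive. For \(p=100\), inflation \(2\) requires a radius above \(6\cdot10^{14}\).
\end{example}

\subsection{Role of shape, nesting and centering}\label{sec:role}

\paragraph{Cuts of fixed shape}
Suppose a carrier has cuts \(\mu+\lambda(\alpha)C\), where \(C\) is compact and convex and contains \(0\). This includes the homothetic ellipsoidal and simplicial carriers of \cite{SS}. Write its selection as \(\mu+\lambda(U)Y\) with \(Y\in C\), and put \(\beta^2:=\int_0^1\lambda^2\). After reweighting the probability by \(\lambda(U)^2/\beta^2\), the vector \(\mu\pm\beta Y\) has moments \((\mu,\Sigma)\). Hence \(\mu+\beta\operatorname{conv}(C\cup-C)\) is a crisp carrier with the same inflations. A crisp carrier contains a point with \(\|z\|^2\ge p\), so it has inflation at least \(p\) in some direction. Any improvement thus requires a change of shape.

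\paragraph{Cuts that are not nested}
Without nesting, the axes in Step~1 could be used one at a time, and every marginal would be normalized. The lower bounds arise because a point used at one level must remain in all lower cuts.

\paragraph{Asymmetric marginals}
One may measure a marginal by the half-width \(w(\alpha)\) of its cuts, in standard deviations, as in \cite{FM}. Then \(w\le\rho_a\). A fixed point of the top cut is within \(2w(\alpha)\) of every point of the \(\alpha\)-cut, and hence, for a carrier, within \(2\int_0^1w\) of the mean. It follows that \(\int_0^1\rho_a^2\le16\int_0^1w^2\). Lower bounds on inflation thus transfer up to a constant factor. For cuts symmetric about the mean, and so for all our constructions, the two measures agree.

\section{Boxes and non-interactive carriers}\label{sec:boxes}
We now turn to the coordinates. Replacing each cut by the smallest box centered at \(\mu\) that contains it preserves carrying and the profiles \(\rho_i\). Nothing is therefore lost by working with non-interactive fuzzy vectors.

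\subsection{Stacking boxes}
We say that \(b\in[0,\infty)^d\) \emph{supports} a positive semidefinite matrix \(S\) if some symmetric random vector \(X\) has covariance \(S\) and satisfies \(|X_i|\le b_i\) for all \(i\). The following rough bound is known, compare \cite{NRT,KS}. For \(d\ge3\),
\begin{equation}\label{eq:rough}
 \bigl(\sqrt{6S_{ii}\log d}\bigr)_{i\le d}\quad\text{supports }S.
\end{equation}
Indeed, let \(X\) be a uniformly chosen column of \(\sqrt d\,S^{1/2}O\) with a fair sign, where \(O\) is orthogonal. Its covariance is \(S\). For Haar-distributed \(O\), each entry in row \(i\) is \(\sqrt{S_{ii}}\) times a symmetric variable whose even moments are at most the Gaussian ones. That variable is subgaussian, and a union bound over the \(d^2\) entries gives a suitable \(O\).

\begin{lemma}[Stacking]\label{lem:stack}
Let \(\Sigma=S_1+\dots+S_J\), let \((b_{ij})_{i\le d}\) support \(S_j\), and let \(0<q<1\). Put \(w_j:=(1-q)q^{j-1}/(1-q^J)\) and \(\alpha_j:=w_j+\dots+w_J\). The boxes centered at \(\mu\) with half-widths given by
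\[
 h_i(\alpha)^2:=\max\{b_{ij}^2/w_j:\alpha_j\ge\alpha\}
\]
form a carrier of \((\mu,\Sigma)\), and
\[
 \int_0^1h_i^2\le\frac1{1-q}\sum_jb_{ij}^2,\qquad
 h_i(0)^2\le\frac{q^{-J}}{1-q}\sum_jb_{ij}^2.
\]
\end{lemma}
\begin{proof}
Let \(X_j\) realize \(S_j\) in its box, independently of \(U\), and put \(\alpha_{J+1}:=0\). Select \(\mu+X_j/\sqrt{w_j}\) when \(\alpha_{j+1}<U\le\alpha_j\). This selection has the required moments. The bounds follow from \(h_i(\alpha)^2\le\sum_jb_{ij}^2w_j^{-1}\ind\{\alpha\le\alpha_j\}\), together with \(\alpha_j\le w_j/(1-q)\) and \(w_j\ge(1-q)q^J\).
\end{proof}

\begin{proposition}[Exact normalization]\label{prop:exact}
Every moment pair has a non-interactive carrier in which all coordinates of positive variance are normalized.
\end{proposition}
\begin{proof}
After multiplying \(V\) on the right by a generic orthogonal matrix, its nonzero rows have no zero entries. Apply Lemma~\ref{lem:stack} to the rank-one matrices formed from the columns of \(V\), with \(b_{ij}=|V_{ij}|\). For small \(q\), the numbers \(V_{ij}^2/w_j\) increase with \(j\) in each nonzero row. Then \(h_i^2=V_{ij}^2/w_j\) on \((\alpha_{j+1},\alpha_j]\), and \(\int_0^1h_i^2=\Sigma_{ii}\).
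\end{proof}

Thus the obstruction in Theorem~\ref{thm:all}(iii) disappears for the coordinates if the reach is unrestricted. To control the reach, we need more economical boxes.

\subsection{Penalized Gaussian vectors}
The next lemma nearly confines a Gaussian vector to a system of slabs. Its useful feature is that the loss of covariance is bounded by a sum over the individual slabs.

\begin{lemma}[Soft projection]\label{lem:soft}
Let \(u_1,\ldots,u_d\) be vectors of norm at most one in a Euclidean space, let \(\beta_1,\ldots,\beta_d\ge0\), and let \(\lambda>0\). There is a symmetric random vector \(Y\) in this space such that
\begin{enumerate}[label=(\roman*)]
\item \(u^\top Y\) is subgaussian whenever \(\|u\|\le1\),
\item \(\sqrt\lambda\,(|u_i^\top Y|-\beta_i)_+\) is subgaussian for every \(i\),
\item \(I-4\lambda\sum_ie^{-\beta_i^2/2}u_iu_i^\top\preceq\Cov Y\preceq I\).
\end{enumerate}
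\end{lemma}
\begin{proof}
Put \(\psi_i(t):=\operatorname{sign}(t)(|t|-\beta_i)_+\). The map
\[
 y\longmapsto y+\lambda\sum_i\psi_i(u_i^\top y)u_i
\]
is odd and piecewise affine, and it is the gradient of a \(1\)-strongly convex function. It therefore has an odd, piecewise affine, \(1\)-Lipschitz inverse \(f\). Set \(Y:=f(g)\). Then \ref{T:conc} gives (i) and the upper bound in (iii).

For almost every \(x\), the Jacobian of \(f\) is \((I+\lambda A(x))^{-1}\), where \(A(x)\) is the sum of \(u_iu_i^\top\) over the indices with \(|u_i^\top f(x)|>\beta_i\). For such an index, the squared norm of the gradient of \(\psi_i(u_i^\top f(x))\) is
\[
 u_i^\top(I+\lambda A(x))^{-2}u_i\le u_i^\top(I+\lambda u_iu_i^\top)^{-1}u_i\le1/\lambda.
\]
For the other indices this gradient vanishes almost everywhere. Hence \(\sqrt\lambda\,\psi_i(u_i^\top f)\) is odd and \(1\)-Lipschitz, which gives (ii).

Gaussian integration by parts yields \(\E Yg^\top=\E(I+\lambda A(g))^{-1}\succeq I-\lambda\E A(g)\). Expanding \(\E(Y-g)(Y-g)^\top\succeq0\), we obtain \(\Cov Y\succeq I-2\lambda\E A(g)\). By (i), \(\E A(g)\preceq2\sum_ie^{-\beta_i^2/2}u_iu_i^\top\).
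\end{proof}

\subsection{Boxes that share one budget}
A box realizing a correlation matrix may need some squared half-widths close to \(2\log d\). We show that several boxes can be chosen so that a coordinate that is long in one of them is correspondingly short in all the others.

\begin{theorem}[Pairwise budget]\label{thm:pair}
Fix \(0<\eps<1\) and an integer \(M\ge2\), and let \(d\ge d_0(\eps,M)\). For any vectors \(v_1,\ldots,v_d\in\R^p\) of norm at most one, with \(p\le d\), there are symmetric random vectors \(Z_1,\ldots,Z_M\) and numbers \(b_{ij}\) such that
\[
 (1-\eps)I_p\preceq\Cov Z_j\preceq I_p,\qquad |v_i^\top Z_j|\le b_{ij},
\]
and
\[
 b_{ij}^2+b_{ij'}^2\le(2+\eps)\log d\qquad\text{for all }i\text{ and all }j\ne j'.
\]
\end{theorem}

\begin{proof}
We build the laws by repeatedly splitting their atoms. Directions on which many constraints concentrate are assigned early, while there are still few atoms.

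\step{Step 1: Lists, loads and invariants.}
Fix an integer \(T\), to be chosen in terms of \(\eps\), and put
\[
 \delta:=\frac1T,\quad \theta:=\frac1{2+\delta},\quad
 r^2:=\frac{1+3\delta}{\theta}\log d,\quad B:=\lceil d^\delta\rceil,\quad\lambda:=\log^2d.
\]
In this proof, the terms \(O(\cdot)\) and \(o(\cdot)\) depend on \(T\) and \(M\) only. There will be \(TM\) updates, so constants may grow at each update.

We maintain \(M\) finite lists of nodes. A node \(\nu\) stores a sequence of vectors and has a \emph{load} \(\tau_{\nu i}\ge0\) for each \(i\). Initially every list has one node, with no vectors and zero loads. Let \(w_{ij}\ge1\) be the average of \(e^{\theta\tau_{\nu i}}\) over the nodes of list \(j\), and put
\[
 H:=\sum_{i=1}^d\Bigl(\prod_{j=1}^Mw_{ij}\Bigr)v_iv_i^\top.
\]
We write \(H|_F\) for the compression of \(H\) to a subspace \(F\). Throughout, we keep
\begin{equation}\label{eq:load}
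 \tau_{\nu i}+\tau_{\nu'i}\le r^2+O(r)\qquad\text{for }\nu,\nu'\text{ in different lists}.
\end{equation}
There are \(T\) stages. Stage \(k\) starts with a subspace \(F_k\) of unused directions satisfying \(\tr H=O(d)\) and \(\|H|_{F_k}\|=O(d/B^{k-1})\). This holds for \(F_1:=\R^p\).

In stage \(k\), first replace every node by equally many copies, so that each list has \(N:=B^{k+1}\) nodes. This leaves \(H\) unchanged. Let \(W_k\) be spanned by \(B^k\) leading eigenvectors of \(H|_{F_k}\), or let \(W_k=F_k\) if \(\dim F_k<B^k\). Let \(F_{k+1}\) be its orthogonal complement in \(F_k\). Then
\begin{equation}\label{eq:inv}
 \tr H=O(d),\quad \|H|_{W_k}\|=O(d/B^{k-1}),\quad \|H|_{F_{k+1}}\|=O(d/B^k).
\end{equation}
Let \(P_k\) be the orthogonal projector onto \(W_k\), and put
\[
 \sigma_{ki}^2:=\|P_kv_i\|^2+\delta^2,\qquad u_i:=P_kv_i/\sigma_{ki}.
\]
We now update the lists one after another. An update gives each node \(\nu\) of the list a vector \(y_{\nu k}\in W_k\) and adds \((u_i^\top y_{\nu k})^2\) to \(\tau_{\nu i}\). We show that it can preserve \eqref{eq:load} and \eqref{eq:inv} and achieve, in operator norm,
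\begin{equation}\label{eq:emp}
 \frac1N\sum_\nu y_{\nu k}y_{\nu k}^\top=P_k+o(1).
\end{equation}

\step{Step 2: Candidates for one update.}
Consider list \(j\). Let \(m_i\) be the largest \(i\)th load in the other lists, and put \(\bar w_i:=\prod_{j'\ne j}w_{ij'}\). Then \(e^{\theta m_i}\le N\bar w_i\). For each node \(\nu\) of list \(j\), independently, draw \(Y_\nu\in W_k\) from Lemma~\ref{lem:soft} with thresholds given by
\[
 \beta_{\nu i}^2:=(r^2-\tau_{\nu i}-m_i)_+.
\]
Since \(\theta<1/2\) and \(e^{-\theta r^2}=d^{-1-3\delta}\), we have \(e^{-\beta_{\nu i}^2/2}\le d^{-1-3\delta}N\bar w_ie^{\theta\tau_{\nu i}}\). Therefore
\[
 \frac1N\sum_\nu\sum_ie^{-\beta_{\nu i}^2/2}u_iu_i^\top
 \preceq\delta^{-2}d^{-1-3\delta}N\,P_kHP_k.
\]
By \eqref{eq:inv}, the right side has norm \(O(B^2d^{-3\delta})=O(d^{-\delta})\). Lemma~\ref{lem:soft}(iii) now gives
\begin{equation}\label{eq:cand}
 \frac1N\sum_\nu\Cov Y_\nu=P_k+o(1).
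\end{equation}

\step{Step 3: Rejecting bad candidates.}
Put
\[
 H_\nu:=\sum_i\bar w_i\exp\bigl(\theta\tau_{\nu i}+\theta(u_i^\top Y_\nu)^2\bigr)v_iv_i^\top.
\]
By Lemma~\ref{lem:soft}(i), \(N^{-1}\sum_\nu\E H_\nu\preceq C_\theta H\). Call \(\nu\) \emph{good} if
\[
 |u_i^\top Y_\nu|\le\beta_{\nu i}+1\ \text{for all }i,\qquad
 \|Y_\nu\|^2\le B^k\log d,\qquad \tr H_\nu\le d\log d.
\]
The first condition fails with probability at most \(2de^{-\lambda/2}\), by Lemma~\ref{lem:soft}(ii). By Markov's inequality, the other two fail with probability \(O(1/\log d)\) on average over \(\nu\). Set \(y_{\nu k}:=Y_\nu\) for good nodes and \(y_{\nu k}:=0\) otherwise.

For a unit vector \(u\), rejection lowers \(\E(u^\top Y_\nu)^2\) by at most \(4\Prob(\nu\text{ is not good})^{1/2}\), by the Cauchy--Schwarz inequality. With \eqref{eq:cand}, the left side of \eqref{eq:emp} thus has expectation \(P_k+o(1)\). Its summands have norm at most \((\log d)/B\). By \ref{T:bern}, \eqref{eq:emp} holds with probability at least \(1-2/d\).

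Since \(\beta_{\nu i}\le r\), the new load satisfies
\[
 \tau_{\nu i}+(u_i^\top y_{\nu k})^2+m_i\le\max\{r^2,\tau_{\nu i}+m_i\}+2r+1,
\]
so \eqref{eq:load} persists. The updated matrix \(H\) is at most \(H+H'\), where
\[
 H':=\frac1N\sum_{\nu\text{ good}}H_\nu,\qquad \E H'\preceq C_\theta H.
\]
With probability at least \(1/2\), \(\tr H'\le2C_\theta\tr H\). The independent summands of \(H'\) have norm at most \(\gamma:=d(\log d)/B^{k+1}\), and \(\gamma\log d=o(d/B^k)\). Applying \ref{T:bern} on \(W_k\) and on \(F_{k+1}\) shows that the two norm bounds in \eqref{eq:inv} persist with probability at least \(1-4/d\). For large \(d\) all these events have a common outcome, which we fix. After \(M\) updates, the hypotheses of stage \(k+1\) hold.

\step{Step 4: The final laws.}
Since \(B^T\ge p\), the spaces \(W_1,\ldots,W_T\) decompose \(\R^p\) orthogonally. Choose \(\nu\) uniformly from the final list \(j\), and put \(Z_j':=\sum_k\pm y_{\nu k}\) with independent fair signs. Copying nodes preserves the averages in \eqref{eq:emp}, so \(\Cov Z_j'=I_p+o(1)\). By the Cauchy--Schwarz inequality,
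\[
 (v_i^\top Z_j')^2\le\Bigl(\sum_k\sigma_{ki}^2\Bigr)\tau_{\nu i}\le(1+\delta)\tau_{\nu i}.
\]
Let \(b_{ij}^2\) be \(1+\delta\) times the largest \(i\)th load in list \(j\). By \eqref{eq:load},
\[
 b_{ij}^2+b_{ij'}^2\le(1+\delta)(2+\delta)(1+3\delta)\log d+O(\sqrt{\log d}).
\]
For \(T\) large in terms of \(\eps\), and then \(d\) large, the vectors \(Z_j:=\sqrt{1-\eps/2}\,Z_j'\) have all the stated properties.
\end{proof}

\section{Optimal inflation of the coordinates}\label{sec:coord}
Define
\[
 \Opt(d,R):=\sup_{(\mu,\Sigma)}\ \inf_\xi\ \max_i\int_0^1\rho_i(\alpha)^2\dd\alpha.
\]
The supremum is over moment pairs in \(\R^d\), the infimum is over their carriers with \(\max_i\rho_i(0)\le R\), and \(\inf\emptyset=\infty\). The function \(\kappa\mapsto\kappa e^{2/\kappa-1}\) decreases from \(e\) to \(2\) on \([1,2]\). We denote its inverse by \(\kappa(c)\). The following is our second main result.

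\begin{theorem}[Coordinate inflation and reach]\label{thm:coord}
Let \(d\to\infty\) and \(R=R_d\).
\begin{enumerate}[label=(\roman*)]
\item If \(R^2/\log d\to c<2\), then \(\Opt(d,R)=\infty\) for all large \(d\).
\item If \(R^2/\log d\to c\in(2,e]\), then \(\Opt(d,R)=(\kappa(c)+o(1))\log d\).
\item If \(R^2\ge e\log d\) and \(\log R=o(d)\), then
\[
 \Opt(d,R)=(1+o(1))\log\frac{d}{\log R}.
\]
\end{enumerate}
The upper bounds are attained by non-interactive carriers symmetric about the mean.
\end{theorem}

\begin{proof}
Steps 1 and 2 prove (i) and (ii), and Steps 3 to 6 prove (iii). We take \(\mu=0\), fix a small \(\eps>0\), and let \(d\) be large in terms of \(\eps\). Constants in \(O(\cdot)\) are absolute unless marked by a subscript. For the upper bounds we rescale the coordinates so that \(\|v_i\|\in\{0,1\}\). A coordinate with \(v_i=0\) vanishes in our selections and is given half-width zero.

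\step{Step 1: A hard covariance of small rank.}
Let \(n:=\lceil\log^2d\rceil\), and let \(g_1,\ldots,g_d\) be independent standard Gaussian vectors in \(\R^n\). By \ref{T:conc}, \(\max_i\|g_i\|\le\sqrt n+2\sqrt{\log d}\) with probability tending to one. For a fixed unit \(u\), the Gaussian tail estimate gives
\[
 \Prob\Bigl(\max_ig_i^\top u\le\sqrt{(2-2\eps)\log d}\Bigr)\le\exp(-d^{\eps/2}).
\]
This permits a union bound over a \(1/n\)-net of at most \((3n)^n\) points. Passing from the net to the sphere changes the maximum by \(o(1)\). Hence there is an outcome for which the unit vectors \(v_i:=g_i/\|g_i\|\) satisfy
\[
 \max_i(v_i^\top z)^2\ge(2-3\eps)\frac{\log d}{n}\|z\|^2\qquad\text{for all }z\in\R^n.
\]
In particular, their Gram matrix \(\Sigma\) has rank \(n\).

Consider a carrier of \((0,\Sigma)\) with coordinate reach at most \(R\) and largest coordinate inflation \(x\le R^2\). Monotonicity gives \(\rho_i(\alpha)^2\le\min\{R^2,x/\alpha\}\). By \eqref{eq:Z},
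\[
 (2-3\eps)\log d\le\E\max_i(v_i^\top Z)^2
 \le\int_0^1\min\Bigl\{R^2,\frac x\alpha\Bigr\}\dd\alpha
 =x\Bigl(1+\log\frac{R^2}{x}\Bigr).
\]
The integral is at most \(R^2\), which proves (i). For \(c\in(2,e]\), the function \(t\mapsto t(1+\log(c/t))\) increases strictly on \((0,c]\) and equals \(2\) at \(\kappa(c)\). Letting \(\eps\downarrow0\) gives the lower bound in (ii).

\step{Step 2: The matching carrier.}
Fix \(\kappa\in[1,2)\) and put
\[
 c':=\kappa e^{2/\kappa-1},\qquad\varphi(\alpha):=\tfrac12\min\{c',\kappa/\alpha\}.
\]
Then \(\varphi\) is nonincreasing, \(\int_0^1\varphi=1\), \(\varphi\le c'/2<2\) and \(\alpha\varphi(\alpha)\le\kappa/2\). For an arbitrary \(\Sigma\), apply Theorem~\ref{thm:pair} with \(M:=\lceil1/\eps\rceil\), taking the \(Z_j\) independent of \(U\). When \((j-1)/M<U\le j/M\), set \(X:=\sqrt{\varphi(j/M)}\,VZ_j\). Then \(|X_i|\le h_i(U)\), where
\[
 h_i(\alpha)^2:=\max\{\varphi(j/M)b_{ij}^2:j/M\ge\alpha\}.
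\]
Fix \(i\) and put \(\ell:=(1+\eps/2)\log d\). Let \(j^*\) maximize \(b_{ij}\), and let \(y:=\max_{j\ne j^*}b_{ij}^2\). The pairwise budget gives \(y\le\ell\) and \(b_{ij^*}^2\le y+2(\ell-y)\). Thus
\[
 h_i(\alpha)^2\le y\varphi(\alpha)+2(\ell-y)\varphi(j^*/M)\ind\{\alpha\le j^*/M\}.
\]
It follows that
\[
 \int_0^1h_i^2\le y+(\ell-y)\kappa\le\kappa\ell,\qquad h_i(0)^2\le c'\ell.
\]

The average of the numbers \(\varphi(j/M)\) lies in \([1-2\eps,1]\), so \((1-3\eps)\Sigma\preceq\Cov X\preceq\Sigma\). Add to \(X\) an independent vector realizing \(\Sigma-\Cov X\) as in \eqref{eq:rough}. The boxes with half-widths \(h_i(\alpha)+\sqrt{18\eps\log d}\) then carry \((0,\Sigma)\) exactly. Their coordinate inflation is at most \((\kappa+O(\sqrt\eps))\log d\), and their squared reach is at most \((c'+O(\sqrt\eps))\log d\). Given \(c\in(2,e]\), take \(\kappa\) slightly above \(\kappa(c)\), so that \(c'<c\), and then take \(\eps\) small. This proves (ii).

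\step{Step 3: A hard covariance of intermediate rank.}
For (iii), write \(L:=\log R\) and \(m:=d/L\), so that \(L\ge1\) and \(m\to\infty\). Put
\[
 n:=\lceil\sqrt{dL}\rceil,\qquad s:=\lfloor m^{1/2-\eps}\rfloor,\qquad
 \Gamma:=2(1-2\eps)\log s.
\]
Then \(ns\log(3s)=o(d)\) and \(Ls=o(n)\). Let \(G\) be a \(d\times n\) standard Gaussian matrix with rows \(g_i^\top\). With probability tending to one, it satisfies the bounds in \ref{T:sing} and \(\sum_i\|g_i\|^2\le(1+\eps)dn\).

For fixed unit vectors \(u_1,\ldots,u_s\), the quantity \(d^{-1}\sum_i\max_lg_i^\top u_l\) is a \(d^{-1/2}\)-Lipschitz function of the entries of \(G\). It falls more than \(1\) below its mean with probability at most \(e^{-d/2}\). An \(s^{-1/2}\)-net of the sphere gives at most \((3\sqrt s)^{ns}=e^{o(d)}\) such tuples, so with probability tending to one this happens for none of them. Moving each \(u_l\) to a nearest net point \(u_l'\) changes the quantity by at most
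\[
 \Bigl(\frac1d\sum_l\|G(u_l-u_l')\|^2\Bigr)^{1/2}\le2,
\]
and changes its mean by at most \(1\). We can therefore fix \(G\) so that, in addition,
\[
 \frac1d\sum_i\max_lg_i^\top u_l\ge\E\max_lg^\top u_l-4
\]
for all unit vectors \(u_1,\ldots,u_s\). Call a family of unit vectors \emph{separated} if its pairwise inner products are at most \(\eps\). By \ref{T:sud} and the Cauchy--Schwarz inequality, every separated family of size \(s\) satisfies
\begin{equation}\label{eq:sep}
 \sum_i\max_l(g_i^\top u_l)^2\ge d\,\Gamma.
\end{equation}

\step{Step 4: Most of the variance is carried by rich cuts.}
Take \(V=G\), and consider a carrier of \((0,GG^\top)\) with coordinate reach at most \(R\). For \(z\in K_\alpha\) we have \(|g_i^\top z|\le\|g_i\|\rho_i(\alpha)\). Summing squares and using the smallest singular value of \(G\) gives \(\|z\|^2\le8R^2n\). The points of \(K_0\) with \(\|z\|^2\ge\eps n\) are thus covered by \(O_\eps(L)\) shells
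\[
 \Omega_j:=\{z:\zeta_j\le\|z\|^2<(1+\eps)\zeta_j\},\qquad\zeta_j:=\eps n(1+\eps)^j,\quad j\ge0.
\]
Call a level \(\alpha\) \emph{rich} for \(j\) if the directions of the points of \(K_\alpha\cap\Omega_j\) include a separated family of size \(s\), and \emph{poor} otherwise. The poor levels form an interval.

Consider the union of \(K_\alpha\cap\Omega_j\) over the poor levels. By nesting, each of its finite subsets lies in a single poor cut. A largest separated family \((u_l)\) of its directions therefore has fewer than \(s\) members. By maximality, every \(z\) in the union satisfies \(u_l^\top z>\eps\|z\|\) for some \(l\). With \eqref{eq:Z}, this gives
\[
 \E\bigl[\|Z\|^2\ind\{Z\in\Omega_j,\ U\text{ poor for }j\}\bigr]
 \le\eps^{-2}\sum_l\E(u_l^\top Z)^2\le s/\eps^2.
\]
The sum over all shells is \(O_\eps(Ls)=o(n)\). The event \(\|Z\|^2<\eps n\) contributes at most \(\eps n\) to \(\E\|Z\|^2=n\). Hence at least \((1-2\eps)n\) comes from the event that \(Z\) lies in a shell for which \(U\) is rich. On this event, \eqref{eq:sep} gives
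\[
 \sum_i\|g_i\|^2\rho_i(U)^2\ge d\,\Gamma\,\frac{\|Z\|^2}{1+\eps}.
\]
Taking expectations and dividing by \(\sum_i\|g_i\|^2\), we obtain
\[
 \max_i\int_0^1\rho_i^2\ge\frac{1-2\eps}{(1+\eps)^2}\,\Gamma=(1-O(\eps))\log m.
\]
This is the lower bound in (iii).

\step{Step 5: Splitting a covariance into many boxes.}
For the upper bound, suppose first that \(L\le d^\eps\). Then \(\log m\ge(1-\eps)\log d\), and (ii) gives
\[
 \Opt(d,R)\le\Opt\bigl(d,\sqrt{e\log d}\bigr)\le(1+O(\eps))\log m.
\]
Assume now that \(L>d^\eps\), and put \(J:=\lfloor L/(3\log(1/\eps))\rfloor\). Then \(J/\log d\to\infty\), and \(d/J\) is of order \(m\) for fixed \(\eps\). Say that \(S\) has \emph{cost} \((c_i)\) if it is a sum of \(J\) matrices supported by vectors \((b_{ij})_{i\le d}\) with \(\sum_jb_{ij}^2\le c_i\).

Let \(s\ge1\) now be any integer, and divide \(Js\) independent subgaussian variables \(\eta_l\) into \(J\) blocks of size \(s\). For \(\theta=1/(2+\eps)\), each block satisfies \(\E\exp(\theta\max_l\eta_l^2)\le C_\theta s\). By Markov's inequality, with probability at least \(1-e^{-J}\),
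\begin{equation}\label{eq:block}
 \frac1J\sum_{\text{blocks}}\max_l\eta_l^2\le(2+\eps)\log s+O_\eps(1).
\end{equation}
We claim that every positive semidefinite \(S\) of rank at most \(Js\) has cost
\begin{equation}\label{eq:cost}
 c_i=\bigl((2+O(\eps))\log s+O_\eps(1)\bigr)S_{ii}.
\end{equation}
Write \(S=AA^\top\) with \(Js\) columns, and multiply \(A\) on the right by a Haar orthogonal matrix. The part of \(S\) belonging to a block is realized by \(\pm\sqrt s\) times a uniformly chosen column of that block. Its squared half-widths are \(s\max_lA_{il}^2\). Row \(i\) of \(A\) has the law of \(\sqrt{S_{ii}}\,g/\|g\|\) with \(g\in\R^{Js}\). The claim follows from \eqref{eq:block}, the bound on \(\|g\|^2\) in \ref{T:conc}, and a union bound over the rows.

\step{Step 6: Large and small eigenvalues.}
Let \(P\) project onto the eigenspaces of \(V^\top V\) with eigenvalues above \(\sqrt m\), and let \(Q:=I_p-P\). Since \(\tr V^\top V\le d\), the rank of \(P\) is at most \(d/\sqrt m\). By \eqref{eq:cost} with \(s=O_\eps(\sqrt m)\), the matrix \(VPV^\top\) has cost \((1+O(\eps))\|Pv_i\|^2\log m\).

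On the image of \(Q\), put \(\sigma_i^2:=\|Qv_i\|^2+\eps\) and apply Lemma~\ref{lem:soft} with
\[
 u_i:=Qv_i/\sigma_i,\qquad\beta_i^2:=(1+\eps)\log m,\qquad\lambda:=\eps^{-2}.
\]
As \(\|\sum_iu_iu_i^\top\|\le\sqrt m/\eps\), we get \(\Cov Y=Q+o(1)\). Draw \(Js\) independent copies \(Y_l\), where \(s:=\lceil m^2\rceil\), so that \(Js/d\to\infty\). By \ref{T:cov}, with probability tending to one,
\[
 S':=\frac{1-\eps}{Js}\sum_lY_lY_l^\top
 \quad\text{satisfies}\quad(1-2\eps)Q\preceq S'\preceq Q.
\]
Apply \eqref{eq:block} to the variables in Lemma~\ref{lem:soft}(ii) and use Minkowski's inequality. With probability tending to one, for all \(i\),
\[
 \Bigl(\frac1J\sum_{\text{blocks}}\max_l(u_i^\top Y_l)^2\Bigr)^{1/2}
 \le\beta_i+O(\eps)\sqrt{\log m}.
\]
Fix an outcome with both properties. Each block of \(VS'V^\top\) is realized by \(\pm\sqrt{(1-\eps)/J}\,VY_l\), with \(l\) uniform in the block. Hence \(VS'V^\top\) has cost \((1+O(\eps))\sigma_i^2\log m\).

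The remainder \(V(Q-S')V^\top\) has diagonal entries at most \(2\eps\). By \eqref{eq:cost} with \(s=\lceil d/J\rceil\), it has cost \(O(\eps)\log m\). The three costs add up to at most \((1+O(\eps))\log m\) in every coordinate. Lemma~\ref{lem:stack}, applied to the \(3J\) boxes with \(q=\eps\), gives a carrier with coordinate inflation at most \((1+O(\eps))\log m\). Its squared reach is at most
\[
 \eps^{-3J}\,O(\log m)\le R\cdot O(\log d)\le R^2,
\]
because \(R>\exp(d^\eps)\). This completes the proof of (iii).
\end{proof}

The two regimes have different causes. For \(c<e\), the hard covariance has small rank, and every point of large Mahalanobis radius has an exceptionally large coordinate. These exceptional coordinates can be distributed over different levels. For \(c>e\), the hard covariance has rank about \(\sqrt{d\log R}\), and the lower bound holds for an average over the coordinates, which no redistribution can lower.

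\begin{remark}[Fixed shapes]
For a crisp carrier, inflation equals squared reach. By part (i) and Section~\ref{sec:role}, carriers of fixed shape have worst-case coordinate inflation at least \((2-o(1))\log d\), however large their support. Part (ii) halves this value while exceeding the least possible worst-case reach only by the asymptotic factor \(\sqrt{e/2}\approx1.17\).
\end{remark}

\begin{remark}[Bounded inflation]
For every fixed \(\kappa\ge1\) there is \(\gamma>0\) such that \(\Opt(d,e^{\gamma d})>\kappa\) for all large \(d\). Otherwise the inflation would stay bounded along a sequence with \(\log R=o(d)\), contrary to (iii). For fixed \(\kappa>1\), reach \(e^{O_\kappa(d)}\) suffices, by Theorem~\ref{thm:all}(i) if \(p\ge\kappa\) and by the crisp ellipsoid of radius \(\sqrt p\) otherwise. In the worst case, bounded inflation thus needs an exponentially large support even when only the coordinates are controlled.
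\end{remark}

\section{Conclusion}\label{sec:conclusion}
We have measured how far the marginals of a carrier can be narrowed once its cuts may change shape. The factor \(p\) of the Mahalanobis carriers can be lowered to any constant above one, and the necessary support grows exponentially in the rank at an explicit rate. For the coordinates, a slightly larger support halves the worst-case inflation of a crisp box. Any further gain in the leading constant requires \(\log R\) to be a power of the dimension.

\paragraph{Scope and further research}
Our constructions depend on choices of bases and of random outcomes. They are not affine-consistent, and by \cite{SS} no construction of carriers with inflation below \(p\) can be. Theorem~\ref{thm:coord} is asymptotic and concerns the worst covariance, so particular covariances may admit much smaller inflation. It does not cover the boundary case \(R^2\sim2\log d\), nor does it give the limit of \(\Opt(d,R)\) when \(\log R\) is proportional to \(d\). Two further questions are the exact radius within the factor \(e\) of Theorem~\ref{thm:all}, and the least reach for the exact normalization of Proposition~\ref{prop:exact}.

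\end{document}
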